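# Finding a Pseudo Optimal Multiplier for Constrained Shortest Paths with Many Constraints Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CSP($k$) problem asks for a cheapest $s$-$t$ path that meets $k$ additive delay bounds. The GEN-LARAC algorithm of Xiao, Thulasiraman and Xue raises the Lagrangian function of this problem one multiplier at a time. It thereby approaches a *pseudo optimal* point, which no change of a single multiplier can improve. Such a point need not be optimal, so one may hope that it is cheaper to find. We show that finding one is as hard as high-accuracy linear programming, when $k$ is part of the input and only nonzero delays are listed. Consider a system of linear inequalities with $N$ nonzero coefficients, whose integer entries and one of whose solutions are bounded by $U$. In time $N\,\mathrm{polylog}(NU/\epsilon)$ we turn it into a series-parallel instance in which every pseudo optimal point solves the system to within $\epsilon$. This also holds for points that are pseudo optimal up to an additive tolerance of 1, and for those there is a reduction in the other direction. The main tool is a polyhedral substitute for the square function, of logarithmic size, on which coordinate search cannot stall away from the optimum.

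## 1 Introduction

Routing with several quality of service requirements leads to the CSP($k$) problem, in which a path of least cost must respect $k$ additive constraints. Since the problem is NP-hard, much work concerns its Lagrangian relaxation. For $k=1$ the relaxation is solved by the LARAC algorithm [5], [6]. For larger $k$ it can be treated by cutting plane methods [7].

Xiao et al. [12] proposed GEN-LARAC, whose main loop calls LARAC on each multiplier in turn. They proved that the loop converges to a pseudo optimal point, and they use a separate linear program to leave that point if it is not optimal. In their experiments the pseudo optimal values were already close to the optimum. Voráček and Werner [11] later proved, for a general form of this method, that steps of size below $\epsilon$ are reached in $O(1/\epsilon)$ iterations. These results suggest an improvement of GEN-LARAC: settle for a pseudo optimal point, and find it by a fast combinatorial method. Pseudo optimality is much the weaker requirement, since it examines each constraint separately.

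Known hardness results do not exclude this. Průša and Werner [9], [10] showed that several LP relaxations are as hard as general linear programming, and Ding, Kyng and Zhang [2] showed the same for two-commodity flow. These reductions need an exact or approximate global solution of the instance they produce. Dlask and Werner [3] identified special classes of linear programs on which coordinate search reaches a global optimum.

In this paper we show that pseudo optimal points are already as hard to find as solutions of general linear programs, under nearly linear time reductions. The lower bound is conditional, as in [2], and it applies to all algorithms. To our knowledge no such result was known for coordinatewise optima of concave piecewise linear functions.

The starting point is smoothing [8], because coordinate search does not stall on a smooth convex function. A Lagrangian function is piecewise linear, however, and listing enough pieces to imitate a smooth function enlarges the instance by a polynomial factor. Repeated folding gives approximations of logarithmic size, as in Ben-Tal and Nemirovski [1], and we use the folding identity for the square found in Yarotsky [13]. We also enforce the gates of a circuit by geometrically decreasing penalties, as is done in [4]. These ideas do not suffice, since all the folded variables must move together, in one of exponentially many sign patterns. Our new device is a convex *switch* that lets one coordinate follow whichever pattern is needed.

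The results are stated in Sect. 2. Sect. 3 gives the reduction and its analysis. Sect. 4 shows that its main gadget has the smallest possible order of size, and Sect. 5 concludes.

## 2 Problem Definition and Preliminaries

We use the notation of [12]. Each link $(u,v)$ of a directed graph has a cost $c_{uv}$ and delays $w^1_{uv},\dots,w^k_{uv}$, all nonnegative integers. An $s$-$t$ path $p$ has total cost $c(p)$ and total delays $d_i(p)$. It is feasible if $d_i(p)\le r_i$ for all $i$. As in [12], every instance has a feasible path, even delays and odd positive bounds $r_i$. We allow parallel links, which can be removed by subdivision. The *size* of an instance is the total number of its nodes, links, constraints and nonzero delays.

For $\Lambda=(\lambda_1,\dots,\lambda_k)\ge 0$ the Lagrangian function is

$$L(\Lambda)=\min_p\Big\{c(p)+\sum_{i=1}^k\lambda_i\,(d_i(p)-r_i)\Big\}.$$

A vector $\Lambda\ge0$ is *pseudo optimal* if replacing one component by another nonnegative number never increases $L$. It is *1-pseudo optimal* if no such replacement increases $L$ by more than 1. Every pseudo optimal point is 1-pseudo optimal. The weaker notion matters because coordinate ascent may reach a pseudo optimal point only in the limit.

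We take linear programming in an approximate feasibility form similar to that of [2]. An objective function can be handled by adding one inequality and bisecting on its right-hand side.

> **LP($N,U,\epsilon$).** The input is an integer system $Ax\le b$ and an integer $1/\epsilon\ge2$. The matrix $A$ has $N$ nonzero entries and no zero row or column. All entries of $A$ and $b$ have absolute value at most $U$. If the system has a solution with $\|x\|_\infty\le U$, return an $x$ with $Ax\le b+\epsilon\mathbf 1$.

**Theorem 1.** *Let $\ell=\log(NU/\epsilon)$. From an input of LP($N,U,\epsilon$) one can construct, in time $N\ell^{O(1)}$, a CSP($k$) instance and a linear map $\Lambda\mapsto x(\Lambda)$ with the following properties.*

1. *The instance has size $O(N\ell)$, and its numbers are at most $(NU/\epsilon)^{O(1)}$.*
2. *Its graph is a series of bundles of at most 48 parallel links, together with one link from $s$ to $t$.*
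3. *Each component of $x(\Lambda)$ is a signed sum of at most 64 multipliers, and different components use different multipliers.*
4. *If $Ax\le b$ has a solution with $\|x\|_\infty\le U$, then $Ax(\Lambda)\le b+\epsilon\mathbf 1$ for every 1-pseudo optimal $\Lambda$.*

**Theorem 2.** *For each constant $a\ge1$ the following statements are equivalent.*

1. *LP($N,U,\epsilon$) can be solved in time $N^a\,\mathrm{polylog}(NU/\epsilon)$.*
2. *For CSP($k$) instances of size $N$, with arbitrary $k$ and numbers at most $U$, a 1-pseudo optimal point can be found in time $N^a\,\mathrm{polylog}(NU)$.*

*Proof.* Theorem 1 shows that the second statement implies the first. The converse is routine and is given in the Appendix. □

## 3 Reduction from Linear Programming

It is convenient to minimize convex functions, and to change the sign when we build the graph. We shall imitate the Huber function

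$$H(y)=\begin{cases}y^2/2,&|y|\le1,\\ |y|-1/2,&|y|>1.\end{cases}$$

It is convex, its derivative is 1-Lipschitz, and $|y|-1/2\le H(y)\le|y|$.

Fix an integer $q\ge2$ and put

$$h=2^{1-q},\qquad \eta=2^{-10q},\qquad \mu_l=2^{-l}-h/4\quad(l=1,\dots,q+1).$$

Then $\mu_{q+1}=0$ and

$$\mu_l-2\mu_{l+1}=h/4\qquad(l=1,\dots,q).\tag{1}$$

A *cell* is a closed interval between consecutive multiples of $h$.

### 3.1 Approximation by Folding

Define

$$E_1(y)=y,\qquad V_l=|E_l|,\qquad E_{l+1}=V_l-2^{-l},\qquad \varphi=\sum_{l=1}^q\mu_lV_l .$$

**Lemma 1.**

(a) *For $l\le q$, the function $V_l$ is affine on each cell, with slope $\prod_{i\le l}\operatorname{sgn}E_i=\pm1$ in its interior. Moreover $V_l(y)\ge\operatorname{dist}(y,h\mathbb Z)$.*

(b) *Except at finitely many points, $|\varphi'(y)-H'(y)|\le h/2+qh/4$.*

*Proof.* (a) Suppose that $E_l$ is affine with slope $\pm1$ on a cell and takes values in $h\mathbb Z$ at its ends. Then it maps the cell isometrically onto a cell, so it has no zero in the interior, and $V_l$ has the same properties. For $l<q$ they pass to $E_{l+1}$, because $2^{-l}\in h\mathbb Z$. Induction and the chain rule give the claims.

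(b) If $|y|\le1$, then $0\le V_l\le2^{1-l}$ for all $l$. Adding the identities $V_l^2=V_{l+1}^2+2^{1-l}V_l-4^{-l}$ and differentiating gives

$$y=V_{q+1}V_{q+1}'+\sum_{l=1}^q2^{-l}V_l'.$$

The first term has absolute value at most $h/2$. If $|y|>1$, then $V_l'=\operatorname{sgn}y$ for all $l$, and the sum equals $(1-h/2)\operatorname{sgn}y$. In both cases the sum is within $h/2$ of $H'(y)$. Replacing $2^{-l}$ by $\mu_l$ changes it by at most $qh/4$. □

To make a variable $v$ take the value $|e|$ we use the *gate*

$$g(v,e)=\max\{v,\;2e-v,\;-2e-v\}=|e|+\big|\,v-|e|\,\big|.$$

It is convex, nonnegative, 1-Lipschitz in $v$ and 2-Lipschitz in $e$. We call $\big|v-|e|\big|$ its *residual*. Consider

$$M(y,v)=\mu_1\,g(v_1,y)+\sum_{l=2}^q\mu_l\,g(v_l,\;v_{l-1}-2^{1-l}).$$

When all residuals vanish, $v_l=V_l(y)$ and $M=\varphi(y)$. The Lipschitz constant of $M$ in $v_l$ is at most

$$\mu_l+2\mu_{l+1}\le2^{1-l}.\tag{2}$$

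By itself $M$ does not help coordinate search. If $y>0$ and the residuals vanish, the one-sided derivatives of $M$ in $y$ are $0$ and $2\mu_1\approx1$, whatever the value of $y$. To obtain the slope $\varphi'(y)$, every $v_l$ must move along with $y$ at speed $V_l'(y)$.

### 3.2 The Gadget

The gadget is a function $G(y,\xi)$. For $\sigma\in\{+,-\}$, the vector $\xi$ consists of variables $z_l,u_l^\sigma$ for $1\le l\le q$ and $\alpha_l^\sigma,\beta_l^\sigma,\gamma_l^\sigma$ for $2\le l\le q$. There are three parts.

*Main part.* This is $M(y,v)$, where $v_l$ now stands for the expression

$$v_l=z_l+|u_l^+|+|u_l^-|.\tag{3}$$

Raising $u_l^\sigma$ therefore raises or lowers $v_l$, according to the sign of $u_l^\sigma$.

*Sign circuits.* Fix $\sigma$ and omit it from the superscripts. Define affine forms

$$e_1=\psi_1=y+\sigma h/4,\qquad e_l=\alpha_l-2^{1-l},\qquad \psi_l=(\beta_l-\gamma_l)/2\qquad(2\le l\le q).$$

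For $l=2,\dots,q$ in turn, list the three gates

$$g(\alpha_l,\,e_{l-1}),\qquad g(\beta_l,\,\psi_{l-1}+e_l),\qquad g(\gamma_l,\,\psi_{l-1}-e_l).$$

Let $C^\sigma$ be their weighted sum, with weight $\omega_j=h\,8^{-j}$ on the $j$th gate. All these weights are at least $2^{10}\eta$, and their total is at most $h/7$. The second argument of a gate involves only $y$ and variables of earlier gates. The coefficient of $y$ has absolute value at most 1. So has each coefficient of a gate variable, and these latter absolute values total at most 2.

*Switches.* For each $l$ and $\sigma$ let

$$B_l^\sigma=|u_l^\sigma|+|u_l^\sigma-\eta\psi_l^\sigma|+h\,|u_l^\sigma-\eta\psi_l^\sigma/2|.$$

We call $|u_l^\sigma-\eta\psi_l^\sigma/2|$ its residual. As a function of $u_l^\sigma$, the sum of the first two terms is constant between $0$ and $\eta\psi_l^\sigma$. Thus $u_l^\sigma$ moves almost freely in a short interval, on the side of zero selected by the circuit.

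We set

$$G=M+C^++C^-+\sum_{l,\sigma}B_l^\sigma .$$

**Lemma 2.** *The function $G$ is nonnegative and is $10q$-Lipschitz in $\xi$ for the maximum norm. It can be written as a sum of $O(q)$ terms, each the maximum of at most 48 affine functions of at most six variables. All coefficients are multiples of $2^{-13q}$ of absolute value at most 1. In particular $G$ is convex.*

*Proof.* Gates and switches are nonnegative. By (2) and (3) the main part is 6-Lipschitz in $\xi$. Each switch is 3-Lipschitz. Each circuit gate is 5-Lipschitz before weighting. The total is at most $6+6q+10h/7\le10q$.

The circuits and switches are already sums of terms of the required form. The $l$th term of $M$ is a maximum of three expressions. Each is an affine function plus a linear combination of $|u_l^\pm|$ and, if $l\ge2$, of $|u_{l-1}^\pm|$, with coefficients in $[-1/2,1/2]$. Add half of each of these absolute values to the term. The coefficients then lie in $[0,1]$, so the term becomes a maximum of at most $3\cdot2^4$ affine functions.

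Each $|u_l^\sigma|$ is used in at most two terms of $M$, so the added halves can be taken out of the first term of $B_l^\sigma$. The statement about coefficients follows from the definitions. □

Given $y$, exactly one vector $\xi^*(y)$ makes all residuals zero. To obtain it, evaluate the circuits in order, put $u_l^\sigma=\eta\psi_l^\sigma/2$, and solve (3) for $z_l$ with $v_l=V_l(y)$. Since $(|a+a'|-|a-a'|)/2=\operatorname{sgn}(aa')\min\{|a|,|a'|\}$, at $\xi^*(y)$ we have

$$\psi_l^\sigma=\Big(\prod_{i\le l}\operatorname{sgn}E_i(y+\sigma h/4)\Big)\,\min_{i\le l}V_i(y+\sigma h/4).\tag{4}$$

The *internal directions* of the gadget are the following vectors in $\xi$-space:

- the unit vectors of the variables $z_l,\alpha_l^\sigma,\beta_l^\sigma,\gamma_l^\sigma$, and their negatives;
- for each $l$ and $\sigma$, the four vectors with entries $\pm1$ at $u_l^\sigma$ and $z_l$, and zero elsewhere.

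The *port* $\pi^\sigma$ is the vector with entry 1 at $u_1^\sigma,\dots,u_q^\sigma$ and zero elsewhere. A *short move* along a direction adds $\tau$ times that direction, with $0\le\tau\le1$.

### 3.3 Analysis of the Gadget

We first show that the internal directions can stall only near $\xi^*(y)$.

**Lemma 3.** *Let $0\le\delta<\eta$. If no short move along an internal direction lowers $G(y,\xi)$ by more than $\delta$, then $\|\xi-\xi^*(y)\|_\infty\le8^q\delta/\eta$.*

*Proof.* For each nonzero residual we give an internal direction that reduces it at unit speed, and lowers $G$ at rate at least $\eta$ until the residual is zero.

Case 1: the $l$th gate of $M$. Move $z_l$. This lowers the $l$th term at rate $\mu_l$ and raises the next term at rate at most $2\mu_{l+1}$. Nothing else changes. By (1) the net rate is at least $h/4$.

Case 2: the $j$th gate of a circuit. Move its variable. This lowers its term at rate $\omega_j$. The later gates rise at total rate at most $2\sum_{i>j}\omega_i\le2\omega_j/7$. The variable occurs in at most one form $\psi_l^\sigma$, with coefficient $\pm1/2$, so the switches rise at rate at most $\eta$. The net rate is at least $5\omega_j/7-\eta\ge\eta$.

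Case 3: a switch. Write $u=u_l^\sigma$ and $\psi=\psi_l^\sigma$. Let $\nu=\operatorname{sgn}\psi$, with $\nu=1$ if $\psi=0$. Move $u$ toward $\eta\psi/2$, keeping $z_l+\nu u$ fixed. The third term of the switch falls at rate $h$.

While $\nu u>0$, the value $v_l$ is constant and $|u|+|u-\eta\psi|$ does not increase. While $\nu u<0$, the value $v_l$ changes at speed 2, so by (2) the main part rises at rate at most 2. But then $u$ is outside the interval between $0$ and $\eta\psi$ and is approaching it, so $|u|+|u-\eta\psi|$ falls at rate 2. The net rate is at least $h$ throughout.

A residual $\rho$ therefore satisfies $\eta\min\{\rho,1\}\le\delta$. Hence all residuals are at most $\vartheta=\delta/\eta$.

Now compare $\xi$ with $\xi^*(y)$. By induction, the $j$th variable of a circuit differs by at most $(2^j-1)\vartheta\le8^q\vartheta$. Each $u_l^\sigma$ then differs by at most $\vartheta+\eta8^q\vartheta\le2\vartheta$. Each $v_l$ differs by at most $q\vartheta$, and so each $z_l$ differs by at most $(q+4)\vartheta\le8^q\vartheta$. □

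Next we show that at $\xi^*(y)$ one of the two ports has nearly the slope of $H$. Two ports are used because each circuit has values of $y$ at which its switches close.

**Lemma 4.** *Let $0<|\tau|\le\eta h/16$. If a multiple of $h$ lies strictly between $y$ and $y+\tau$, let $d$ be its distance from $y$. Otherwise let $d=0$. Then for some $\sigma$,*

$$G(y+\tau,\;\xi^*(y)+\tau\pi^\sigma)-G(y,\xi^*(y))\le H'(y)\,\tau+2qh|\tau|+4d.$$

*Proof.* If $d=0$, let $I$ be the cell containing both $y$ and $y+\tau$. Take $\sigma=+$ if $y$ is in the left half of $I$, and $\sigma=-$ otherwise. If $d>0$, let $I$ be the cell containing $y+\tau$, and take $\sigma=\operatorname{sgn}\tau$. In both cases $y+\sigma h/4$ lies in $I$, at distance at least $h/8$ from its ends.

Let $\nu_l$ be the slope of $V_l$ on $I$. By (4) and Lemma 1(a), $\psi_l^\sigma$ has sign $\nu_l$ and absolute value at least $h/8$. So $u_l^\sigma=\eta\psi_l^\sigma/2$ is at distance at least $\eta h/16$ from both $0$ and $\eta\psi_l^\sigma$, and $u_l^\sigma+\tau$ still lies between these two numbers.

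The move therefore changes $v_l$ to $V_l(y)+\nu_l\tau$. This is within $2d$ of $V_l(y+\tau)$, because $V_l$ has slope $\nu_l$ between $y$ and $y+\tau$ except possibly on a part of length $d$. By (2) the new value of $M$ is at most $\varphi(y+\tau)+4d$. Its old value is $\varphi(y)$, and Lemma 1(b) gives

$$\varphi(y+\tau)-\varphi(y)\le H'(y)\,\tau+(h/2+qh/4+|\tau|)\,|\tau|.$$

For the other parts of $G$, change the variables $u_l^\sigma$ first and $y$ afterwards. The first change preserves the sum of the first two terms of each switch, and adds $qh|\tau|$ through the third terms. The second adds at most $4h|\tau|/7$ to the circuits and at most $4\eta|\tau|$ to $B_1^++B_1^-$. The lemma follows, since for $q\ge2$

$$h/2+qh/4+|\tau|+qh+4h/7+4\eta\le2qh.\qquad\square$$

### 3.4 Construction of the Instance

Take an input of LP($N,U,\epsilon$). We first use the standard device of copying variables, so that each occurs only a few times.

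For each nonzero $A_{ji}$ introduce a copy $x_{ji}$ of $x_i$, with range $[-U,U]$. For each row $j$ introduce a slack $\zeta_j$, with range $[0,2NU^2]$. Let $X$ be the vector of these at most $2N$ variables, and let $Q$ be the product of their ranges. We let $X$ vary over the whole space. Let $f_1,\dots,f_J$ be the following affine forms:

- $\sum_iA_{ji}x_{ji}+\zeta_j-b_j$, for each row $j$ (*row forms*);
- $x_{ji}-x_{j'i}$, for consecutive copies of the same $x_i$ (*copy forms*);
- for each variable, its differences from the two ends of its range.

Then $J\le6N$, and each variable occurs in at most five forms. Let $W$ be the total length of the ranges. We have

$$\operatorname{gap}(X):=\sum_{j=1}^J|f_j(X)|-W=\sum_{\text{row and copy forms}}|f_j(X)|+2\operatorname{dist}_1(X,Q),\tag{5}$$

where $\operatorname{dist}_1$ is distance in the $L^1$-norm.

Put $K=8N^2U^3/\epsilon$ and $y_j(X)=Kf_j(X)$. Write $a_{ji}$ for the coefficient of $X_i$ in $y_j$. It is an integer with $|a_{ji}|\le KU$. Let $q\ge2$ be the least integer for which

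$$40\,qh\,KU\le1.\tag{6}$$

Then $q=O(\ell)$. Give each form its own gadget, and define

$$F(Z)=\sum_{j=1}^JG(y_j(X),\xi_j),\qquad Z=(X,\xi_1,\dots,\xi_J).$$

For each variable $X_i$, and each choice of signs $\sigma_j$ for the forms containing it, define a *driving direction*. It has entry 1 at $X_i$, equals $a_{ji}\pi^{\sigma_j}$ on $\xi_j$ for these forms, and is zero elsewhere. There are at most 32 for each variable.

Let $Z_1,\dots,Z_k$ be the list of all driving directions, their negatives, and the internal directions of all gadgets. Thus $k=O(Nq)$. Put

$$Z(\Lambda)=\sum_{i=1}^k\lambda_iZ_i,\qquad S=2^{40q+1}.$$

Let the $i$th component of $x(\Lambda)$ be the first copy of $x_i$ in $Z(\Lambda)$. This map has property 3 of Theorem 1.

**Lemma 5.** *In time $N\ell^{O(1)}$ one can construct a CSP($k$) instance with properties 1 and 2 of Theorem 1 such that, for a constant $c_0$,*

$$L(\Lambda)=c_0-S\,F(Z(\Lambda))-\sum_{i=1}^k\lambda_i .\tag{7}$$

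*Proof.* By Lemma 2, $-S\,F(Z(\Lambda))$ is a sum of $O(Nq)$ terms. Each is a minimum of at most 48 affine functions of $\Lambda$ with even integer coefficients. Make one bundle for each term and one link for each affine function, and join the bundles in series from $s$ to $t$.

Give each link the constant coefficient as its cost, and the coefficient of $\lambda_i$ as its $i$th delay. Within each bundle, subtract the least cost from all costs, and for each $i$ subtract the least $i$th delay from all $i$th delays. Costs and delays are now nonnegative, and delays are even. For some integer $c_0$ and even integers $\bar r_i$,

$$\min_p\Big\{c(p)+\sum_i\lambda_i(d_i(p)-\bar r_i)\Big\}=c_0-S\,F(Z(\Lambda))\le c_0.$$

Setting $\Lambda=0$ shows that $c_0\ge0$. Letting $\lambda_i$ alone tend to infinity shows that $\bar r_i\ge0$. Take $r_i=\bar r_i+1$, which gives (7).

Finally, add a link from $s$ to $t$ with cost $c_0+1$ and delays $\bar r_i$. It is a feasible path. Its Lagrangian value is $c_0+1-\sum_i\lambda_i$, which always exceeds (7), so $L$ is unchanged.

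If $f_j$ has $n_j$ variables, each term of its gadget depends on $O(n_j)$ multipliers. The other delays in that bundle are zero. Since $\sum_jn_j=O(N)$, there are $O(Nq)$ nonzero delays. All numbers have $O(\ell)$ bits and are computed directly from the formulas above. □

### 3.5 Analysis of the Reduction

Define the differentiable convex function $\Phi(X)=\sum_jH(y_j(X))$.

**Lemma 6.** *Let $\Lambda$ be 1-pseudo optimal, and let $Z(\Lambda)=(X,\xi_1,\dots,\xi_J)$. Then $\|\nabla\Phi(X)\|_\infty\le1$.*

*Proof.* Raising one multiplier by $\tau\le1$ performs a short move along the corresponding direction. By (7), no such move lowers $F$ by more than $\delta=2/S=2^{-40q}$. Write $y_j=y_j(X)$. Lemma 3 gives

$$\|\xi_j-\xi^*(y_j)\|_\infty\le2^{-27q}\qquad\text{for all }j.\tag{8}$$

Suppose that $\partial\Phi/\partial X_i<-1$. The case of a derivative above 1 is the same, with the negatives of the driving directions.

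We first choose a step for which the term $4d$ of Lemma 4 is small. For each of the at most five forms containing $X_i$, let $t_j$ be the least positive number with $y_j+a_{ji}t_j\in h\mathbb Z$. Among the six numbers $\tau=\eta h^2,\dots,\eta h^7$ there is one for which $[h\tau,\tau)$ contains no $t_j$. Fix this $\tau$.

By (6), $|a_{ji}\tau|\le\eta h/16$, so Lemma 4 applies to gadget $j$ with step $a_{ji}\tau$. If $t_j\ge\tau$, then $d=0$. Otherwise $t_j<h\tau$, and $d=|a_{ji}|t_j\le KUh\tau$. Let $\sigma_j$ be the sign supplied by the lemma, and move by $\tau$ along the driving direction with these signs.

If each $\xi_j$ were equal to $\xi^*(y_j)$, the change in $F$ would be at most

$$\tau\,\frac{\partial\Phi}{\partial X_i}+5(2q+4)\,hKU\tau\le-\tau+20\,qhKU\tau\le-\tau/2.$$

The move affects at most five gadgets. By (8) and Lemma 2, using the actual $\xi_j$ changes the value of each by at most $10q\,2^{-27q}$, both before and after the move. Hence $F$ falls by at least

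$$\tau/2-100q\,2^{-27q}\ge2^{6-17q}-100q\,2^{-27q}>\delta,$$

a contradiction. □

*Proof of Theorem 1.* Only property 4 remains. A solution of $Ax\le b$ with $\|x\|_\infty\le U$ gives a point $X^*\in Q$ with $\operatorname{gap}(X^*)=0$. Let $\Lambda$ and $X$ be as in Lemma 6. Convexity of $\Phi$ and the bounds on $H$ give

$$K(W+\operatorname{gap}(X))-3N\le\Phi(X)\le\Phi(X^*)+\|X-X^*\|_1\le KW+\|X-X^*\|_1 .$$

By (5),

$$\|X-X^*\|_1\le\operatorname{dist}_1(X,Q)+W\le\operatorname{gap}(X)/2+4N^2U^2.$$

Therefore $(K-1/2)\operatorname{gap}(X)\le7N^2U^2$, and so $\operatorname{gap}(X)\le\epsilon/U$.

Let $x=x(\Lambda)$. For each row $j$,

$$(Ax-b)_j=\Big(\sum_iA_{ji}x_{ji}+\zeta_j-b_j\Big)-\zeta_j+\sum_iA_{ji}(x_i-x_{ji}).$$

The first term is a row form. The second is at most $\operatorname{dist}_1(X,Q)$. The third is at most $U$ times the sum of the absolute values of the copy forms. By (5) the total is at most $U\operatorname{gap}(X)\le\epsilon$. □

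## 4 Size of the Gadget

The factor $\ell$ in the size of the instance comes from the gadget. We show that no smaller gadget can imitate the square in the same sense.

Let $\Gamma(y,\xi)$ be a maximum of finitely many affine functions, and let $D$ be a finite set of directions in $(y,\xi)$-space. A point is *stalled for $\theta$* if no move along a direction in $D$ lowers $\Gamma-\theta y$. Since $y^2/2-\theta y$ is minimized at $y=\theta$, we say that $(\Gamma,D)$ *imitates the square to within $\epsilon$* if, for every $\theta\in[-1/2,1/2]$, stalled points exist and all of them satisfy $|y-\theta|\le\epsilon$.

**Theorem 3.**

(a) *For $q\ge6$, the function $G$ with its internal directions and the four directions $\pm(1,\pi^\sigma)$ imitates the square to within $4q\,2^{-q}$.*

(b) *If $\Gamma$ is a maximum of $P$ affine functions and $(\Gamma,D)$ imitates the square to within $\epsilon$, then $P|D|+1\ge1/(2\epsilon)$.*

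*Proof.* (a) For fixed $y$, the nonnegative polyhedral function $G$ attains its minimum. By Lemma 3 with $\delta=0$ it does so at $\xi^*(y)$, and hence $G\ge\varphi(y)$. By Lemma 1(b), $\varphi$ grows faster than $|y|/2$. So $G-\theta y$ is bounded below and has a minimizer, which is stalled.

At any stalled point, $\xi=\xi^*(y)$ by Lemma 3. For sufficiently small $\tau$ of either sign, Lemma 4 applies with $d=0$. It gives $|H'(y)-\theta|\le2qh<1/2$. Thus $|H'(y)|<1$, so $H'(y)=y$.

(b) A direction lowers $\Gamma-\theta y$ at a point exactly when all affine pieces active there have negative slope along it. As $\theta$ varies, the sign of the slope of a given piece along a given direction changes at no more than one value. These values cut $(-1/2,1/2)$ into at most $P|D|+1$ open intervals, on each of which the set of stalled points is constant. A point of this set has $y$ within $\epsilon$ of every $\theta$ in the interval. So each interval has length at most $2\epsilon$. □

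A graph with $m$ links has at most $2^m$ simple $s$-$t$ paths. A gadget whose affine pieces are paths and whose directions are multipliers therefore needs $\Omega(\log(1/\epsilon))$ links and multipliers in total. By Lemma 2 and part (a), $O(\log(1/\epsilon))$ suffice. This bound concerns such gadgets only, and does not apply to every possible reduction.

## 5 Summary and Conclusion

We gave a nearly linear time reduction from high-accuracy linear programming to the search for a pseudo optimal multiplier of CSP($k$), and we proved that the two problems are equivalent when an additive tolerance of 1 is allowed. For sparse instances with arbitrary $k$, no replacement for the coordinate ascent phase of GEN-LARAC can therefore have a better worst-case exponent than linear programming. A nearly linear time replacement would also solve arbitrary sparse linear equations with polynomially bounded entries and solutions, to inverse polynomial accuracy, in nearly linear time.

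The reduction uses $k=O(N\ell)$ constraints. Some growth of $k$ is to be expected, since for fixed $k$ the ellipsoid method needs only polylogarithmically many shortest path computations. The number of links also depends on the required accuracy, so the reduction is not strongly polynomial. We leave open whether a pseudo optimal multiplier can be found in strongly polynomial time for arbitrary $k$.

## References

1. A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. of Oper. Res.*, 26(2):193–205, 2001.
2. M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is as hard as linear programming. In *ICALP*, 2022.
3. T. Dlask and T. Werner. Classes of linear programs solvable by coordinate-wise minimization. *Ann. Math. Artif. Intell.*, 90, 2022.
4. J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *STOC*, 2024.
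5. G. Handler and I. Zang. A dual algorithm for the constrained shortest path problem. *Networks*, 10:293–310, 1980.
6. A. Jüttner, B. Szviatovszki, I. Mécs, and Z. Rajkó. Lagrange relaxation based method for the QoS routing problem. In *INFOCOM*, pages 859–868, 2001.
7. K. Mehlhorn and M. Ziegelmann. Resource constrained shortest paths. In *ESA*, pages 326–337, 2000.
8. Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103:127–152, 2005.
9. D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Trans. Pattern Anal. Mach. Intell.*, 37(4):898–904, 2015.
10. D. Průša and T. Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM J. Optim.*, 29(3):1745–1771, 2019.
11. V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *ICML*, 2024. arXiv:2403.07004.
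12. Y. Xiao, K. Thulasiraman, and G. Xue. GEN-LARAC: A generalized approach to the constrained shortest path problem under multiple additive constraints. In *ISAAC*, LNCS 3827, 2005.
13. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

## Appendix: Proof of the Converse in Theorem 2

*Proof.* Take an instance of size $N$ with numbers at most $U$, and delete loops and nodes that cannot be reached from $s$. A feasible path has $d_i(p)-r_i\le-1$ for all $i$, so $L(\Lambda)\le NU-\sum_i\lambda_i$. Also $L(0)\ge0$. Hence $L$ has a maximum $OPT\in[0,NU]$, attained at some $\Lambda^*$ with $\sum_i\lambda_i^*\le NU$.

For a multiple $T$ of $1/2$ in $[0,NU+1]$, consider the following system in $\Lambda$ and node potentials $\phi_v$:

$$\lambda_i\ge0,\qquad \phi_v-\phi_u\le c_{uv}+\sum_i\lambda_iw^i_{uv}\ \ \text{for each link }(u,v),\qquad \phi_t-\phi_s-\sum_i\lambda_ir_i\ge T.$$

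Add the requirement that every variable have absolute value at most $2N^2U^2$. The system has $O(N)$ nonzero coefficients, and it is integral once the inequality containing $T$ is doubled. If $T\le OPT$, it is satisfied by $\Lambda^*$ and the shortest path distances from $s$ under the aggregated link costs.

Let $\epsilon=1/(6NU)$. Run the LP algorithm, within its time bound, with accuracy $\epsilon/2$. Reject an output that violates a variable bound by more than $\epsilon$. Otherwise round it to $O(\log(NU))$ bits, changing each inequality by at most $\epsilon/2$. *Accept* $T$ if the rounded vector violates no inequality by more than $\epsilon$. Every $T\le OPT$ is accepted.

If $T$ is accepted, replace the negative components of $\Lambda$ by zero. This does not harm the link inequalities, and it worsens the inequality containing $T$ by at most $NU\epsilon$. Summing the link inequalities along any $s$-$t$ path gives

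$$L(\Lambda)\ge T-(N+NU+1)\epsilon\ge T-1/2.$$

In particular $T=NU+1$ is rejected, while $T=0$ is accepted. With $O(\log(NU))$ calls, bisection finds an accepted $T$ such that $T+1/2$ is rejected. Then $OPT<T+1/2$, so the corresponding $\Lambda$ has $L(\Lambda)>OPT-1$ and is 1-pseudo optimal. □
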